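\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[letterpaper,margin=1.00in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Round-Optimal Consensus against Adaptive Omissions\\ with a Faulty Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus under omission failures is solvable no matter how many of the $n$ processes are faulty. We determine how fast it can be solved against an adaptive, full-information adversary, in synchronous systems with identifiers and unrestricted message size. For every number $t<n$ of faulty processes we give an algorithm that never errs and takes
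$O\big(t/\sqrt{n\log(2+t/\sqrt n)}+n/(n-t)+\log n\big)$
rounds in expectation. For $t\ge n^{1/2+\Omega(1)}$ this is optimal, up to a constant factor, among algorithms that never err. Thus $\sqrt{n\log n}$ correct processes suffice to make omissions asymptotically no slower than crashes, whereas simulating crashes round by round gives nothing sublinear in that case. The algorithm is also optimal, for the same range of $t$, on every $(t+1)$-connected network of minimum degree at least $2t$. There the cost of distance turns out to be additive.

Our second algorithm is based on local load balancing and may err with small probability. In a complete network with $\varepsilon n$ correct processes it uses $O(\varepsilon^{-8}\sqrt n\log^3n)$ rounds and $O(\varepsilon^{-9}n^2\log^5n)$ bits. For any constant fraction of faulty processes below one, both bounds are optimal up to polylogarithmic factors. This was previously known only for $t<n/30$.
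\end{abstract}

\section{Introduction}

In {\bf\em binary consensus}, $n$ processes hold one input bit each, and the correct ones must choose a common bit:\\
{\bf\em Validity:} a correct process can only decide the input of some process.\\
{\bf\em Agreement:} the decisions of all correct processes are equal.\\
{\bf\em Termination:} every correct process decides.

This is the formulation used in~\cite{KO25}.\footnote{For $t\ge n/2$ one cannot require the decision to be the input of a \emph{correct} process. In a run with evenly split inputs and no lost message, either half could be the faulty one.} An algorithm is \emph{Las Vegas} if the three properties hold with probability~$1$. Its expected number of rounds is taken for the worst inputs and the worst adversary.

{\bf Message-passing system.}
The processes $V=\{1,\dots,n\}$ are the vertices of a graph $G$, which is complete unless stated otherwise. They exchange messages along its edges in synchronous rounds and can toss independent coins. A process knows $n$, $t$, its identifier and the identifiers of its neighbors. As in~\cite{HKO24}, and unlike in~\cite{KO25}, the size of a message is not restricted.

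{\bf Process failures.}
At most $t$ processes are \emph{faulty}, where $1\le t<n$, and the others are \emph{correct}. Under \emph{omission failures} a faulty process follows its code, but any message sent by it or to it may be lost. A \emph{crash} is the special case in which a process loses some messages in one round and all messages afterwards.

{\bf Adversary.}
The adversary is computationally unbounded and sees all states, including the coins tossed so far. In every round, after inspecting the messages, it may corrupt further processes and then selects the messages to be lost. It cannot predict future coins.

\subsection*{Our contributions}

Two obstacles slow down consensus in this model. First, the adversary can cancel the random fluctuation of $n$ coins by silencing about $\sqrt n$ processes, which forces $\Omega(t/\sqrt{n\log n})$ rounds~\cite{BB98}. Second, a faulty majority can make the complete network look like a path of $n/(n-t)$ cliques, on which a single vote takes $\Omega(n/(n-t))$ rounds. The algorithms of~\cite{BB98,HKO24,KO25} finish one vote before starting the next, and such an approach pays the \emph{product} of the two costs. We show that their \emph{sum} suffices.

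Call $G$ \emph{$(t,h,D)$-robust} if deleting any at most $t$ vertices leaves diameter at most $D$ and minimum degree at least $h-1$. The complete graph is $(t,n-t,1)$-robust.

\begin{theorem*}[Theorem~\ref{thm:main} in Section~\ref{sec:main}]
On a $(t,h,D)$-robust network with known $h$ and $D$, there is a Las Vegas consensus algorithm against $t$ omission failures whose expected number of rounds is
\[
O\bigg(\frac{t}{\sqrt{n\log(2+t/\sqrt n)}}+\frac th+D+\log n\bigg).
\]
\end{theorem*}

\begin{theorem*}[Theorem~\ref{thm:tight} in Section~\ref{sec:tight}]
Fix $\eta>0$ and let $n^{1/2+\eta}\le t<n$. The optimal expected number of rounds of Las Vegas consensus against $t$ omission failures in the complete network is
\[
\Theta\Big(\frac{t}{\sqrt{n\log n}}+\frac{n}{n-t}\Big).
\]
On every $(t+1)$-connected network $G$ of minimum degree at least $2t$, the optimum is $\Theta(t/\sqrt{n\log n}+D_t(G))$ for both crashes and omissions. Here $D_t(G)$ is the largest diameter left after deleting at most $t$ vertices.
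\end{theorem*}

For example, with only $\sqrt n$ correct processes the answer is $\Theta(\sqrt n)$. We know of no earlier sublinear bound for this case.

The algorithm holds no votes. Every process owns a load, written in base $256$. Its integer part encodes the input, and every three rounds it gets one more random digit. The processes estimate the total load and compare it with a fixed threshold. A digit whose delivery is in doubt is counted with a fractional weight, computed in hindsight from the pattern of lost messages. Unless the adversary keeps giving up processes, its influence on the weight of an old digit shrinks faster than the place value of the new digits. The key point is that this happens \emph{while the digit is still in transit}, so the delay is paid only once.

This algorithm uses polynomial, but not optimal, communication. When the correct processes are not too rare, the local load balancing (LLB) step of~\cite{KO25} lets us nearly optimize both measures together.

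\begin{theorem*}[Theorem~\ref{thm:comm} in Section~\ref{sec:llb}]
Let $\varepsilon=(n-t)/n$. In the complete network there is an algorithm that, with probability at least $1-n^{-2}$, solves consensus against $t$ omission failures in $O(\varepsilon^{-8}\sqrt n\log^3n)$ rounds with $O(\varepsilon^{-9}n^2\log^5n)$ communication bits.
\end{theorem*}

Algorithms with this error probability need $\Omega(t^2)$ messages~\cite{ACD19} and $\Omega(t/\sqrt{n\log n})$ rounds~\cite[Theorem~2]{HKO24}. Both of our bounds are therefore within polylogarithmic factors of optimal whenever $t$ and $n-t$ are at least $n/\polylog n$.

\subsection*{Related work}

Deterministic consensus takes $\Theta(t)$ rounds~\cite{DS83}. Bar-Joseph and Ben-Or~\cite{BB98} proved the randomized lower bound quoted above and matched it for crashes. For omissions, Hajiaghayi, Kowalski and Olkowski~\cite{HKO24} gave a Las Vegas algorithm with $O(\sqrt n\log^2n)$ rounds and $O(n^2\log^3n)$ bits for $t<n/30$. Kowalski and Olkowski~\cite{KO25} used LLB to obtain $(1+t/\sqrt n)\polylog n$ rounds and $(t^2+n)\polylog n$ bits for $t=O(n/(\log n(\log\log n)^2))$. They asked for the remaining gaps in resilience, time and communication to be narrowed. Byzantine failures are harder: Efron~\cite{Efr26} proved that they require $\Omega(t^2/(n\log n))$ rounds.

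Crashes can also be simulated on top of omissions. With a correct majority the overhead is constant~\cite{NT90}, so on complete networks our round bound is of interest mainly for a faulty majority. For that case Bazzi and Neiger~\cite{BN92} gave translations that spend on the order of $n/(n-t)$ rounds per simulated round, and proved them optimal among translations. The shifting technique of~\cite{DFGP03} overlaps simulated rounds, but its delay is linear in the number of failures. Deterministic consensus on general graphs was studied in~\cite{CFP23}.

Several of our ingredients are borrowed. Rules that discard failed links and poorly connected processes appear in various forms in~\cite{NT90,BN92,WXSD20,HKO24}. Freitas, Kuznetsov and Tonkikh~\cite{FKT22} used approximately agreed fractional weights to combine \emph{secret} random contributions. Bounding a product of contraction ratios by the total number of failures is standard in approximate agreement~\cite{Fek90}. The gain of $\sqrt{\log n}$ from a one-sided bias is an idea of~\cite{BB98}. The $\Omega(n/(n-t))$ lower bound adapts an argument of Garay, Katz, Koo and Ostrovsky~\cite{GKKO07}. Section~\ref{sec:llb} uses Rabin's voting rule~\cite{Rab83} and relaying in the style of~\cite{DS83}.

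\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} sets up the communication rule shared by both algorithms. Section~\ref{sec:main} gives the main algorithm, Section~\ref{sec:tight} derives the tight bounds, and Section~\ref{sec:llb} treats communication. The lemmas of Sections~\ref{sec:prelim} and~\ref{sec:main} are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\log$ for $\log_2$ and $\one_S$ for the indicator vector of $S\subseteq V$. Vectors and matrices are compared entrywise. \emph{Time $s$} is the end of round $s$, before any new coin is tossed. The set of correct processes is $H$. Throughout, $\ell=\lceil2\log n\rceil+8$.

\paragraph{Pruning of links.}
The \emph{pruning rule with threshold $h$} runs on a graph of minimum degree at least $h-1$. Initially every process $v$ is \emph{active}, and $N_0(v)$ consists of $v$ and its neighbors. In round $s$, an active $v$ sends a message to every member of $N_{s-1}(v)$. It then lets $N_s(v)$ consist of itself and those members of $N_{s-1}(v)$ whose message has arrived, and it ignores all other messages. If $|N_s(v)|<h$, then $v$ becomes inactive and stops sending; in that case we put $N_{s'}(v)=\emptyset$ for all $s'\ge s$. For the analysis we also put $N_s=N_0$ for $s<0$, with all processes active. Then, for every integer $s$:
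\begin{itemize}
\item[(P1)] $N_s(v)\subseteq N_{s-1}(v)$. If $v$ is active at time $s$, then $v\in N_s(v)$ and $|N_s(v)|\ge h$.
\item[(P2)] If $v\in N_s(p)$, then $v$ and $p$ are active at time $s-1$, and $p\in N_{s-1}(v)$.
\end{itemize}
Let $\Gamma_s$ be the graph on the processes active at time $s$ in which distinct $v,p$ are adjacent if $v\in N_s(p)$ and $p\in N_s(v)$. Then $\Gamma_s\subseteq\Gamma_{s-1}$, and every message accepted in round $s$ travels along an edge of $\Gamma_{s-1}$.

\paragraph{Sums of random signs.}
\begin{lemma}\label{lem:signs}
Let $Y$ be a sum of $m\ge1$ independent uniform signs. Then $\Pr[Y\ge\sqrt m/2]\ge3/32$, and $\Pr[Y\ge\sqrt{km}/3]\ge16^{-k}$ for every integer $1\le k\le m$.
\end{lemma}

\section{Consensus by weighing random digits}\label{sec:main}

Let $G$ be $(t,h,D)$-robust. The processes run the pruning rule with threshold $h$. \emph{Phase} $i\ge1$ consists of rounds $3i-2$, $3i-1$ and $3i$.

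Weights are propagated backwards in time, from the receivers of a message to its sender. For $x\in[0,1]^V$ define
\[
(M_sx)(v)=\max\{x(p):v\in N_s(p)\},\qquad
(Q_sx)(v)=\frac1h\max_{\substack{P\subseteq\{p\,:\,v\in N_s(p)\}\\ |P|\le h}}\ \sum_{p\in P}x(p),
\]
where an empty maximum is $0$, and let
\[
B_i=Q_{3i-2}\circ M_{3i-1}\circ M_{3i}.
\]
Thus $M_s$ takes the best receiver, and $Q_s$ averages the $h$ best receivers. The maxima carry weight through narrow cuts, while the average makes the weights insensitive to a few processes. All these maps are monotone and send $[0,1]^V$ into itself. Set
\[
L=256,\qquad q=\lceil10Lt/h\rceil,\qquad E_I=3n^2L^{D+q-I}.
\]

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{$n,t,h,D$, process $u$, bit $b_u$}
$a_0(u)\gets2n\,b_u$\;
\For{$I\gets1,2,\dots$, as long as $u$ is active}{
run phase $I$ of the pruning rule, sending all values $a_i(v)$ and sets $N_s(v)$ known to $u$\;
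$a_I(u)\gets$ a uniformly random element of $\{0,1\}$\;
$w_I\gets\one_{\{u\}}$, and $w_{i-1}\gets B_iw_i$ for $i=I,\dots,1$\;
$Z_u(I)\gets\sum_{i=0}^{I}L^{-i}\ip{w_i}{a_i}$\;
\If{$I\ge D+q$ and $|Z_u(I)-n|>2E_I$}{
decide $1$ if $Z_u(I)>n$, and $0$ otherwise\;
take part in the communication of one more phase, then halt\;}
}
\caption{\textsc{DigitConsensus}\label{alg:main}}
\end{algorithm}

Process $u$ can evaluate $Z_u(I)$. Indeed, a process gets positive weight at time $s$ only if its state from that time has reached $u$ along a chain of accepted messages, and processes of weight $0$ affect neither $M_s$ nor $Q_s$. Digits that are never tossed count as $0$. Message length and local computation in phase $I$ are polynomial in $n$ and $I$.

Until the proof of Theorem~\ref{thm:main}, we analyze the version of the algorithm in which processes record their first decision but never halt.

\subsection{Analysis of the weights}

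By robustness and induction on $s$, the processes not corrupted by time $s$ are active, and all edges of $G$ between them belong to $\Gamma_s$. They therefore lie in one component of $\Gamma_s$. Let $C_i$ be the vertex set of this component for $s=3i$. Then $H\subseteq C_i\subseteq C_{i-1}$, and \emph{$C_i$ is determined before the digits $a_i$ are tossed}.

\begin{lemma}\label{lem:ops}
Let $i\ge1$ and $x,y\in[0,1]^V$.\\
(a) If $v\in N_{3i}(p)$, then $(B_ix)(v)\ge x(p)$.\\
(b) If $x\le\one_{C_i}$, then $B_ix\le\one_{C_{i-1}}$.\\
(c) If $\one_S\le x,y\le\one_{C_i}$, then
$\|B_ix-B_iy\|_\infty\le\min\{1,|C_{i-1}\setminus S|/h\}\cdot\|x-y\|_\infty$.
\end{lemma}

The sets $C_i$ bound the weights from above. The following sets bound them from below.

\begin{definition}[Certain sets]
Fix $I\ge D+q$ and let $J=I-D$. Put $S_J=H$, and $S_{i-1}=\bigcup_{p\in S_i}N_{3i}(p)$ for every integer $i\le J$.
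\end{definition}

By (P1) and (P2), $H\subseteq S_i\subseteq S_{i-1}$ and $S_i\subseteq C_i$. In particular, the sets $S_i$ gain at most $t$ elements in total as $i$ decreases. Consider the weights computed by a correct process in phase $I$ or later. Since $G[H]$ has diameter at most $D$, Lemma~\ref{lem:ops}(a) gives $w_J\ge\one_H$. Parts (a) and (b) then yield
\begin{equation}\label{eq:box}
w_i\le\one_{C_i}\ \text{ for all } i,\qquad w_i\ge\one_{S_i}\ \text{ for } 0\le i\le J.
\end{equation}
The next lemma says that the certain sets either grow quickly or catch up with the component.

\begin{lemma}\label{lem:catch}
If $i\le J$ and $|S_{i-4}\setminus S_i|<h$, then $C_i\subseteq S_{i-4}$.
\end{lemma}

As a result, the rate at which the weights contract depends only on the growth of the certain sets, and not on the diameter of the component.

\begin{lemma}\label{lem:contract}
Let $0\le i<r\le J$ and $\one_{S_r}\le x,y\le\one_{C_r}$. The images $x',y'$ of $x,y$ under $B_{i+1}\circ\dots\circ B_r$ satisfy $\one_{S_i}\le x',y'\le\one_{C_i}$ and
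\[
\|x'-y'\|_\infty\le\bigg(\frac{5\,|S_{i-4}\setminus S_r|}{h\,(r-i)}\bigg)^{r-i}.
\]
\end{lemma}

\begin{lemma}\label{lem:safe}
In every execution, $|Z_u(I)-Z_{u'}(I')|\le E_I$ for all $u,u'\in H$ and all $I'\ge I\ge D+q$.
\end{lemma}

\subsection{Escaping the threshold and final analysis}

For a sufficiently large absolute constant $c_0\ge256$, let
\[
T_0=c_0\bigg(1+\frac th+\frac{t}{\sqrt{n\log(2+t/\sqrt n)}}\bigg).
\]
Fix an integer $T\ge T_0$, and put
\[
I=T+2\ell+D+q,\qquad J=I-D,\qquad W=\{\ell+1,\dots,\ell+T\},\qquad\Lambda=\lfloor\tfrac18\log T\rfloor.
\]
Note that $\Lambda\ge\max\{1,\frac1{16}\log T\}$. Fix $u\in H$. Let $w_i$ be its weights in phase $I$, with $w_i=0$ for $i>I$.

For each $r\in W$ we compare $Z_u(I)$ with a forecast made at time $3r$. The forecast uses the weights $\hat w^r_r=\one_{C_r}$ and $\hat w^r_{i-1}=B_i\hat w^r_i$. Define
\begin{gather*}
\mu_r=L^r\Big(\sum_{i=0}^{r-1}L^{-i}\ip{\hat w^r_i}{a_i}-n\Big)+\frac{|C_r|}2\sum_{j\ge0}L^{-j},\qquad
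X_i=\ip{\one_{C_i}}{a_i}-\frac{|C_i|}2,\qquad
R_r=\sum_{i>r}L^{r-i}X_i,\\
\Delta_r=\sum_{i=0}^{r-1}L^{r-i}\ip{\hat w^r_i-w_i}{a_i}+\sum_{i\ge r}L^{r-i}\Big(\ip{\one_{C_i}-w_i}{a_i}+\frac{|C_r\setminus C_i|}2\Big).
\end{gather*}
Expanding these definitions gives
\begin{equation}\label{eq:split}
L^r\big(Z_u(I)-n\big)=\mu_r+X_r+R_r-\Delta_r.
\end{equation}
Here $\mu_r$ is determined at time $3r$, $X_r$ is the fresh noise, and $R_r$ is the later noise. The remaining influence of the adversary is the \emph{deficit} $\Delta_r$. By~\eqref{eq:box} and monotonicity, $w_i\le\hat w^r_i$ for $i\le r$. Hence $\Delta_r\ge0$: the adversary can only push the estimate down. We measure all terms on the scale
\[
\sigma_r=\sqrt{|C_r|\cdot\min\{|C_r|,\Lambda\}}\ \ge1.
\]

\begin{lemma}\label{lem:noise}
With probability $1-O(T^{-4})$ both of the following hold.\\
(a) $|R_r|\le\sigma_r/48$ for all $r\in W$.\\
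(b) Either $\mu_r+X_r\le-\sigma_r/12$ for some $r\in W$, or $\mu_r+X_r\ge\sigma_r/12$ for at least $T/8$ phases $r\in W$.
\end{lemma}

It remains to show that the deficit is rarely large. Let $f(i)=|S_i|/h+\sqrt{|S_i|/\Lambda}$. Call $r\in W$ \emph{calm} if $|f(i)-f(r)|\le\kappa|i-r|$ for all integers $i\le J$, where $\kappa=2^{-18}$. The next two lemmas hold in every execution.

\begin{lemma}\label{lem:calm}
Fewer than $T/8$ phases of $W$ are not calm.
\end{lemma}

\begin{lemma}\label{lem:deficit}
If $r\in W$ is calm, then $\Delta_r\le\sigma_r/32$.
\end{lemma}

\begin{theorem}\label{thm:main}
On a $(t,h,D)$-robust network with at most $t$ omission failures, \textsc{DigitConsensus} has the following properties.\\
(i) Validity and agreement hold in every execution.\\
(ii) For every integer $T\ge T_0$, all correct processes decide and halt within $O(T+D+\log n)$ rounds with probability $1-O(T^{-4})$.\\
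(iii) The expected number of rounds is $O\big(t/\sqrt{n\log(2+t/\sqrt n)}+t/h+D+\log n\big)$.
\end{theorem}

\begin{proof}
If all inputs are $0$, then $Z_u(I)\le n/(L-1)<n$ in every phase. If all inputs are $1$, then $Z_u(I)\ge2n$, because $w_0(u)=1$ by Lemma~\ref{lem:ops}(a). This gives validity.

Let $I$ be the first phase in which a correct process decides. By Lemma~\ref{lem:safe}, all estimates of correct processes from phase $I$ on lie on the same side of $n$, at distance more than $E_I\ge2E_{I+1}$ from it. So all correct processes decide the same bit, by phase $I+1$ at the latest.

Halting does not change these decisions. An adversary for the non-halting version can imitate the halting of a corrupted process by silencing it. So the two versions run alike until an uncorrupted process halts. Apply the previous paragraph to the continuation with no further corruptions: it shows that by this moment all uncorrupted processes have decided. This proves (i).

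For (ii), take $I=T+2\ell+D+q$ and assume the event of Lemma~\ref{lem:noise}, which does not depend on $u$. Suppose that $\mu_r+X_r\le-\sigma_r/12$ for some $r\in W$. Then~\eqref{eq:split} and $\Delta_r\ge0$ give $L^r(Z_u(I)-n)\le-\sigma_r/16$. Otherwise, by Lemma~\ref{lem:calm}, some calm $r$ has $\mu_r+X_r\ge\sigma_r/12$. Lemma~\ref{lem:deficit} then gives
\[
L^r(Z_u(I)-n)\ge\sigma_r\big(\tfrac1{12}-\tfrac1{48}-\tfrac1{32}\big)=\sigma_r/32.
\]
In both cases
\[
|Z_u(I)-n|\ge L^{-T-\ell}/32>6n^2L^{-T-2\ell}=2E_I.
\]
Thus every correct process decides by phase $I$. Since $q=O(T_0)$, we get (ii). Summing the tail bound over $T\ge T_0$ gives (iii).
\end{proof}

\section{Application to Complete and General Networks}\label{sec:tight}

We use the lower bound of Bar-Joseph and Ben-Or~\cite{BB98}: every Las Vegas consensus algorithm for the complete network that tolerates $t$ crashes, chosen by an adaptive full-information adversary, takes $\Omega(t/\sqrt{n\log n})$ rounds in expectation. The bound carries over to omissions. It also carries over to every network, since an algorithm for $G$ can be run on the complete graph.

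\begin{theorem}\label{thm:tight}
Fix $\eta>0$ and let $n^{1/2+\eta}\le t<n$. Up to factors depending only on $\eta$, the optimal expected number of rounds of Las Vegas consensus is\\
(i) $t/\sqrt{n\log n}+n/(n-t)$, for $t$ omission failures in the complete network;\\
(ii) $t/\sqrt{n\log n}+D_t(G)$, for $t$ crash or omission failures in any $(t+1)$-connected network $G$ of minimum degree at least $2t$, where $D_t(G)=\max_{|F|\le t}\operatorname{diam}(G-F)$.
\end{theorem}

\begin{proof}
The networks are $(t,n-t,1)$-robust and $(t,t+1,D_t(G))$-robust, respectively. In this range of $t$ we have $\log(2+t/\sqrt n)=\Theta(\log n)$ and $\log n=O(t/\sqrt{n\log n})$. So Theorem~\ref{thm:main} gives the upper bounds, and only the second terms of the lower bounds remain.

For (i), let $m=\lfloor n/(n-t)\rfloor$; we may assume $m\ge2$. Split $V$ into $m$ layers of at least $n-t$ processes each. Let $G'$ join the processes of equal or consecutive layers, so that $G'$ has diameter $m-1$. For (ii), let $G'=G-F$ have diameter $D_t(G)$, and crash $F$ at the start.

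In both cases deliver exactly the messages sent along edges of $G'$. For every edge of $G'$, some legal adversary produces this pattern while leaving both endpoints correct. In (i), it corrupts everything outside two consecutive layers that contain the edge. As $G'$ is connected, all its vertices decide the same bit with probability~$1$.

Take $u,v$ at distance $\operatorname{diam}(G')$, and let $s$ be the largest integer below half this distance. Suppose that $u$ decides within $s$ rounds with positive probability when all inputs are $0$, and that $v$ does so when all inputs are $1$. By validity they decide $0$ and $1$, respectively. These events depend only on the inputs and coins in the balls of radius $s$ around $u$ and $v$ in $G'$, and the two balls are disjoint. Giving input $0$ to one ball and $1$ to the other yields disagreement with positive probability, a contradiction. Hence one of the two unanimous inputs requires at least $\operatorname{diam}(G')/2$ rounds.
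\end{proof}

\section{Application of LLB to Consensus with a Faulty Majority}\label{sec:llb}

\begin{theorem}\label{thm:comm}
Let $\varepsilon=(n-t)/n$. In the complete network there is an algorithm that, with probability at least $1-n^{-2}$, solves consensus against $t$ omission failures in $O(\varepsilon^{-8}\sqrt n\log^3n)$ rounds with $O(\varepsilon^{-9}n^2\log^5n)$ communication bits.
\end{theorem}

If $\varepsilon<n^{-1/10}$ or $n$ is bounded, the classical deterministic algorithm meets these bounds. In it, each process sends the value $1$ to everybody once, on first holding it, and decides $1$ if and only if it holds that value after $t+1$ rounds. A value first received in round $t+1$ has passed through a correct process, which gives agreement. From now on, $n$ is large and $\varepsilon\ge n^{-1/10}$.

Fix a $d$-regular \emph{overlay} on $V$, with $d=O(\varepsilon^{-2}\log n)$, whose adjacency matrix $A$ has all nontrivial eigenvalues at most $\varepsilon d/100$ in absolute value. A random Cayley graph of $\mathbb Z_n$ has this property~\cite{AR94}, and for this $d$ it is simple with probability $1-o(1)$. For every vector $x$,
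\begin{equation}\label{eq:exp}
\|Ax\|_2\le d\Big(\frac{\varepsilon}{100}\|x\|_2+\frac{\|x\|_1}{\sqrt n}\Big).
\end{equation}
With a sufficiently small absolute constant $c>0$, let
\[
\beta=\frac{\varepsilon^2}{100},\quad
\rho=\ell+\Big\lceil\frac{2\ell+1}\beta\Big\rceil,\quad
\tau=\Big\lceil\frac{10\ln n}\varepsilon\Big\rceil,\quad
k=\frac{c\,\varepsilon^2\sqrt n}{\ln n},\quad
m=\Big\lceil\frac{100nd}k\Big\rceil,\quad
\pi=\frac1{\sqrt n}.
\]

Algorithm~\ref{alg:llb} works in stages. Each stage restarts the pruning rule on the overlay, with threshold $1+\lceil\varepsilon d/4\rceil$. Lines~\ref{l:first}--\ref{l:wait} communicate by this rule and are executed only by active processes. To \emph{flood} an item, each process forwards it once, on first holding it. A \emph{retired} process is silent on the overlay from the next stage on, which we treat as the loss of all its overlay messages. Lines~\ref{l:ann}--\ref{l:relay} use all links of the complete network.

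\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{$n,t$, process $v$, bit $b_v$ (its \emph{vote})}
\For{$\lceil1/\beta\rceil$ stages}{
for $\rho$ rounds flood the item ``$1$'', held initially if $b_v=1$; on receiving it set $b_v\gets1$\label{l:first}\;
\For{$m$ iterations}{
$y(v)\gets\xi(v)$, a uniformly random sign\;
in each of the next $\tau$ rounds $s$, exchange loads and set $y(v)\gets y(v)+\frac1{2d}\sum_{p\in N_s(v)}(y(p)-y(v))$\label{l:llb}\;
with probability $\pi$ create the report $(v,b_v,y(v))$\;
flood the reports of this iteration for $\rho$ rounds\;
\lIf{more than $2/3$ of the reports held carry one vote}{set $b_v$ to that vote}
\lElseIf{some report is held}{$b_v\gets1$ if the reported loads have positive sum, else $b_v\gets0$}
}
retire if $b_v=1$; in either case run the pruning rule for $\ell$ more rounds\label{l:wait}\;
if still active and $b_v=1$, send an \emph{announcement} to all processes, including $v$\label{l:ann}\;
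if an announcement has just arrived, send a \emph{relay} to all processes, including $v$\label{l:relay}\;
$b_v\gets1$ if a relay has just arrived, else $b_v\gets0$\;
}
decide $1$ if an announcement was ever received, and $0$ otherwise\;
\caption{\textsc{StagedLLBConsensus}\label{alg:llb}}
\end{algorithm}

Line~\ref{l:llb} is the balancing step of~\cite{KO25}. A faulty majority can create narrow cuts, so the loads need not approach their mean. We only use the fact that they become \emph{small} while their sum is nearly preserved. About $\sqrt n$ reports then reveal the sign of the sum, even if some of them are suppressed.

\subsection{Analysis of \textsc{StagedLLBConsensus} and proof of Theorem~\ref{thm:comm}}

The two lemmas below concern a single stage and allow an arbitrary adaptive pattern of lost messages.

\begin{lemma}\label{lem:flood}
(a) If $v$ is active at time $s\ge\ell$, then its ball of radius $\ell$ in $\Gamma_{s-\ell}$ has more than $\beta n$ vertices.\\
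(b) If $v$ and $v'$ are connected in $\Gamma_s$, then an item that $v$ floods from time $s-\rho$ reaches $v'$ by time $s$.
\end{lemma}

\begin{proof}
(a) Let $U_0=\{v\}$ and $U_{j+1}=\bigcup_{p\in U_j}N_{s-j}(p)$. These sets increase, the members of $U_j$ are active at time $s-j$, and $U_\ell$ lies in the ball. Every member of $U_j$ has at least $\varepsilon d/4$ overlay neighbors in $U_{j+1}$. If $|U_{j+1}|\le\beta n$, then~\eqref{eq:exp} gives
\[
\tfrac{\varepsilon d}4\sqrt{|U_j|}\le\|A\one_{U_{j+1}}\|_2\le0.11\,\varepsilon d\sqrt{|U_{j+1}|},
\]
so $|U_{j+1}|\ge4|U_j|$. This cannot happen $\ell$ times.

(b) Measure distances in $\Gamma_{s-\ell}$. Suppose that $v'$ is at distance at least $(2\ell+1)/\beta$ from $v$. Then a path from $v$ to $v'$ in $\Gamma_s$ contains vertices at distances $j(2\ell+1)$ from $v$ for all $0\le j\le\lfloor1/\beta\rfloor$. Their balls of radius $\ell$ are disjoint, which contradicts (a). So the distance is at most $\rho-\ell$. The edges of $\Gamma_{s-\ell}$ deliver all messages up to time $s-\ell$, and the claim follows.
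\end{proof}

Reports come only from the receiver's component at the start of the iteration. Hence, once all processes of a component have the same vote, they keep it through the remaining iterations.

\begin{lemma}\label{lem:component}
With probability $1-e^{-\Omega(\sqrt n)}$, after the last iteration the votes are equal within every component that has more than $\beta n$ vertices.
\end{lemma}

\begin{proof}
Fix a process $u$ and an iteration that runs from time $s$ to time $s'$. Let $K$ and $K'$ be the components of $u$ in $\Gamma_s$ and $\Gamma_{s'}$, taken to be empty if $u$ is inactive. Call the iteration \emph{quiet} if $|K\setminus K'|\le k$ and at most $k$ edges of $\Gamma_s$ are missing from $\Gamma_{s'}$. At most $2nd/k$ iterations are not quiet. Assume for now that $|K|>\beta n$.

\emph{Ideal loads.} Let $P_0$ be the matrix of line~\ref{l:llb} on the graph $\Gamma_s[K]$ when no message is lost. It is symmetric and doubly stochastic. Obtain $P$ from $P_0$ by zeroing the rows and columns of the vertices whose degree in $\Gamma_s$ is below $\varepsilon d/4$. These vertices become inactive in round $s+1$. Let $z=P^\tau\xi$, and note that $P$ is fixed before $\xi$ is tossed.

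Entrywise, $P\le(1-\varepsilon/8)\,\mathrm{Id}+A/(2d)$. By~\eqref{eq:exp}, every $x\ge0$ with $\|x\|_1\le1$ satisfies
\[
\|Px\|_2\le(1-\varepsilon/10)\|x\|_2+\frac1{2\sqrt n},\qquad\|Px\|_1\le1.
\]
Thus each column of $P^\tau$, and by symmetry each row, has Euclidean norm at most $1/n+5/(\varepsilon\sqrt n)\le6/(\varepsilon\sqrt n)$. By Hoeffding's inequality, with probability $1-o(1)$,
\[
\|z\|_\infty\le\zeta:=\frac{30\sqrt{\ln n}}{\varepsilon\sqrt n}.
\]

\emph{Real loads.} Let $y\in[-1,1]^K$ be the loads after line~\ref{l:llb}, where inactive processes have load $0$. In a quiet iteration the missing edges have at most $2k$ endpoints. These include all processes of $K$ that become inactive, together with their neighbors in $\Gamma_s$. At any other vertex the real update agrees with both $P$ and $P_0$. So one real step differs from a step of either matrix by at most $4k$ in the $1$-norm. Since $P$ does not increase this norm and $P_0$ preserves sums, a quiet iteration satisfies
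\begin{equation}\label{eq:quiet}
\|y-z\|_1\le4k\tau,\qquad\Big|\sum_Ky-\sum_K\xi\Big|\le4k\tau.
\end{equation}

\emph{Lucky iterations.} Let $b$ be a most frequent vote in $K$ at time $s$. Let $R\subseteq K$ be the set of processes whose coin tells them to report, with fictitious coins for inactive processes. This set is drawn after $y$ and $z$ are fixed. Call the iteration \emph{lucky} if:
\begin{enumerate}
\item $(2b-1)\sum_K\xi\ge\sqrt{|K|}/2$;
\item $\|z\|_\infty\le\zeta$ and $|\sum_Rz-\pi\sum_Kz|\le\varepsilon/100$;
\item $\sum_R|y-z|\le100\pi\|y-z\|_1$;
\item $|R|\ge\pi|K|/2$, and at least $2/5$ of the members of $R$ vote $b$.
\end{enumerate}
Event 1 has probability at least $3/32$ by Lemma~\ref{lem:signs}. Event 2 has probability $1-o(1)$ by Chebyshev's inequality: given $\|z\|_\infty\le\zeta$, the variance of $\sum_Rz$ is at most $\pi n\zeta^2=o(\varepsilon^2)$. Event 3 fails with probability at most $1/100$ by Markov's inequality. Event 4 has probability $1-o(1)$ by the Chernoff bound, since $\pi|K|\ge n^{3/10}/100$. So, given any past, the iteration is lucky with probability at least $1/16$. Iterations with $|K|\le\beta n$ count as lucky.

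\emph{Agreement.} Suppose that the iteration is quiet and lucky, and that $|K|>\beta n$. By Lemma~\ref{lem:flood}(b), each $v\in K'$ holds the reports of a set $R_v$ with $R\cap K'\subseteq R_v\subseteq R$. Hence $|R\setminus R_v|\le k\le|R|/20$, and more than a third of $R_v$ votes $b$. Moreover, by~\eqref{eq:quiet} and events 2 and 3,
\[
\Big|\sum_{R_v}y-\pi\sum_K\xi\Big|\le400\pi k\tau+k\zeta+\frac\varepsilon{100}+8\pi k\tau<\frac\varepsilon{20},
\]
because $\pi k\tau$ and $k\zeta$ are $O(c\varepsilon)$. Event 1 gives $(2b-1)\pi\sum_K\xi\ge\sqrt\beta/2=\varepsilon/20$. So $v$ adopts $b$, whichever of the two rules it applies.

By Azuma's inequality, at least $m/32>2nd/k$ iterations are lucky, except with probability $e^{-\Omega(m)}$. One of them is quiet. If the final component of $u$ has more than $\beta n$ vertices, it is therefore unanimous. A union bound over $u$ completes the proof.
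\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Assume that the event of Lemma~\ref{lem:component} holds in all stages.

\emph{The last stage has no announcement.} If $v$ announces, then by Lemma~\ref{lem:flood}(a) its component after the last iteration has more than $\beta n$ members. All of them vote $1$ and retire. So fewer than $1/\beta$ stages contain an announcement. After a stage without one, all votes are $0$ forever. The claim follows.

\emph{A correct core.} The eigenvalue bound gives $\one_H^{\top}A\one_H\ge0.99\,\varepsilon d|H|$. Repeatedly deleting vertices of degree below $\varepsilon d/4$ from the overlay induced on $H$ therefore leaves a nonempty graph. Let $H^*$ be a component of that graph. In every stage that starts with no member of $H^*$ retired, $H^*$ stays active and connected. By Lemmas~\ref{lem:flood}(a) and~\ref{lem:component}, either none of its members retires in that stage, or all of them retire and announce. By Lemma~\ref{lem:flood}(b) and line~\ref{l:first}, the latter happens whenever they start the stage with vote $1$. An announcement from $H^*$ reaches every correct process.

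\emph{Correctness.} Suppose that a correct process receives an announcement. This happens before the last stage, and its relay reaches all of $H^*$. Thus $H^*$ announces in the next stage, unless it has done so already, and all correct processes decide $1$. This proves agreement. If all inputs are $1$, then $H^*$ announces in the first stage. If all inputs are $0$, nobody announces. This proves validity.

\emph{Complexity.} There are $O(\varepsilon^{-2})$ stages, each with $m=O(\varepsilon^{-4}\sqrt n\log^2n)$ iterations. An iteration lasts $\tau+\rho=O(\varepsilon^{-2}\log n)$ rounds. Loads are multiples of $(2d)^{-\tau}$, so a load or a report has $O(\varepsilon^{-1}\log^2n)$ bits. Except with probability $e^{-\Omega(\sqrt n)}$, every iteration creates at most $2\sqrt n$ reports, and each report is sent at most $nd$ times. As $\tau+\rho=O(\sqrt n)$, an iteration costs $O(\varepsilon^{-3}n^{3/2}\log^3n)$ bits. The rest of a stage costs $O(n^2)$ bits. Multiplying gives the stated bounds. The total failure probability is below $n^{-2}$ for large $n$.
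\end{proof}

\section{Proofs of technical results from Sections~\ref{sec:prelim} and~\ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:signs}}

We have $\E Y^2=m$ and $\E Y^4\le3m^2$. The Paley--Zygmund inequality gives $\Pr[Y^2\ge m/4]\ge3/16$, and the first claim follows by symmetry. For the second, split the signs into $k$ groups of size at least $m/(2k)$. With probability at least $(3/32)^k\ge16^{-k}$, every group has sum at least $\frac12\sqrt{m/(2k)}$. Then $Y\ge\sqrt{km/8}\ge\sqrt{km}/3$.

\subsection{Proof of Lemma~\ref{lem:ops}}

Write $\tilde x=M_{3i-1}M_{3i}x$ and $\tilde y=M_{3i-1}M_{3i}y$.

(a) We have $(M_{3i}x)(v)\ge x(p)$. By (P2), $v$ is active at time $3i-1$, so $|N_{3i-1}(v)|\ge h$. Every $z\in N_{3i-1}(v)$ has $\tilde x(z)\ge x(p)$, and also $v\in N_{3i-2}(z)$ by (P2). Any $h$ such processes show that $(Q_{3i-2}\tilde x)(v)\ge x(p)$.

(b) The maps $M_s$ and $Q_s$ extend the support of a vector only along edges of $\Gamma_{s-1}$. For $s\ge3i-2$ these are edges of $\Gamma_{3i-3}$. So both $\tilde x$ and $B_ix$ vanish outside $C_{i-1}$.

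(c) Maxima do not increase distances in the maximum norm, so $\|\tilde x-\tilde y\|_\infty\le\|x-y\|_\infty$. The members of $S\subseteq C_i$ are active at time $3i$, so $\tilde x=\tilde y=1$ on $S$ by (P1). By the proof of (b), the two vectors can thus differ only on $C_{i-1}\setminus S$. For every set $P$ with $|P|\le h$,
\[
\Big|\sum_P\tilde x-\sum_P\tilde y\Big|\le\min\{h,|C_{i-1}\setminus S|\}\cdot\|x-y\|_\infty.
\]
Taking maxima over the admissible sets $P$ and dividing by $h$ proves the claim.

\subsection{Proof of Lemma~\ref{lem:catch}}

Let $\Gamma'$ join distinct $p,v$ whenever $v\in N_{3i}(p)$. By (P1) and (P2), the edges of $\Gamma'$ include those of $\Gamma_{3i}$ and are edges of $\Gamma_{3i-1}$. So for $j\le i-1$, every $\Gamma'$-neighbor of a process $p\in S_j$ lies in $N_{3j}(p)\subseteq S_{j-1}$. Starting from $S_i\subseteq S_{i-1}$, we see that all vertices within $\Gamma'$-distance $3$ of $S_i$ belong to $S_{i-4}$.

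Suppose that $C_i\not\subseteq S_{i-4}$. Then $C_i$ has a vertex at distance more than $3$ from $S_i$. The set $C_i$ is connected in $\Gamma'$ and contains $S_i\ne\emptyset$, so it also has a vertex $z$ at distance exactly $2$. This $z$ is active at time $3i$. The at least $h$ members of $N_{3i}(z)$ are at distance $1$, $2$ or $3$ from $S_i$. Hence $|S_{i-4}\setminus S_i|\ge h$, a contradiction.

\subsection{Proof of Lemma~\ref{lem:contract}}

By Lemma~\ref{lem:ops}(a,b) and induction, the images of $x$ and $y$ at each index $j\in[i,r]$ lie between $\one_{S_j}$ and $\one_{C_j}$. Let $g_j=|S_{j-5}\setminus S_j|$. We claim that $B_j$ multiplies their distance by at most $g_j/h$. If $g_j\ge h$, this is immediate from Lemma~\ref{lem:ops}(c). If $g_j<h$, then Lemma~\ref{lem:catch} applied to $j-1$ gives $C_{j-1}\subseteq S_{j-5}$. Hence $|C_{j-1}\setminus S_j|\le g_j$, and Lemma~\ref{lem:ops}(c) again gives the claim.

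Each process is counted in at most five of the numbers $g_j$, so $\sum_{j=i+1}^rg_j\le5|S_{i-4}\setminus S_r|$. The inequality of arithmetic and geometric means now bounds $\prod_{j=i+1}^r(g_j/h)$ as required.

\subsection{Proof of Lemma~\ref{lem:safe}}

Let $w_i$ and $w'_i$ be the two sequences of weights, and let $J=I-D\ge q$. Both sequences satisfy~\eqref{eq:box}. For $0\le i\le J-q$, Lemma~\ref{lem:contract} with $r=J$ gives
\[
\|w_i-w'_i\|_\infty\le\Big(\frac{5t}{hq}\Big)^{J-i}\le(2L)^{-(J-i)}.
\]
Since $\|a_i\|_1\le2n^2$, these indices contribute at most $2n^2L^{-J}\sum_{j\ge1}2^{-j}=2n^2L^{-J}$ to the difference. The indices $i>J-q$ are positive, so they contribute a number in $[0,nL^{q-J}]$ to each of the two estimates. The difference is therefore at most $3n^2L^{q-J}=E_I$.

\subsection{Proof of Lemma~\ref{lem:noise}}

Given the history up to time $3i$, the variable $2X_i$ is a sum of $|C_i|$ independent uniform signs.

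(a) Condition on the history up to time $3r$. If $|C_r|\le\Lambda$, then $\sigma_r=|C_r|$, and $|R_r|\le|C_r|/(2(L-1))\le\sigma_r/48$ always holds. Otherwise $\sigma_r^2=\Lambda|C_r|$. Since $|C_i|\le|C_r|$ for $i>r$, repeated use of Hoeffding's lemma gives, for every real $\lambda$,
\[
\E e^{\lambda R_r}\le\exp\Big(\frac{\lambda^2|C_r|}{8(L^2-1)}\Big).
\]
Consequently
\[
\Pr\big[|R_r|>\sigma_r/48\big]\le2\exp\big(-2(L^2-1)\Lambda/48^2\big)\le2e^{-56\Lambda}\le2T^{-5}.
\]
A union bound over $W$ shows that (a) fails with probability at most $2T^{-4}$.

(b) Call $r\in W$ \emph{low} if $\mu_r\le\sigma_r/12$, and \emph{high} otherwise. The type of $r$ is determined before $a_r$ is tossed, and one of the two types occurs at least $T/2$ times.

In a low phase, apply Lemma~\ref{lem:signs} to $-2X_r$ with $k=\min\{|C_r|,\Lambda\}$. With conditional probability at least $16^{-\Lambda}\ge T^{-1/2}$ we get $X_r\le-\sigma_r/6$, and hence $\mu_r+X_r\le-\sigma_r/12$. The probability that there are at least $T/2$ low phases and this happens in none of them is at most $e^{-\sqrt T/2}$.

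In a high phase, with conditional probability at least $1/2$ we get $X_r\ge0$, and hence $\mu_r+X_r\ge\sigma_r/12$. Apply Azuma's inequality to the first $\lceil T/2\rceil$ high phases. The probability that they exist and fewer than $T/8$ of them have $X_r\ge0$ is at most $e^{-T/16}$. Both error terms are $O(T^{-4})$.

\subsection{Proof of Lemma~\ref{lem:calm}}

The function $f$ is non-increasing. Since $n-t\le|S_i|\le n$ and $\sqrt n-\sqrt{n-t}\le t/\sqrt n$, its values span an interval of length at most $\Psi=t/h+t/\sqrt{n\Lambda}$.

Consider the phases $r\in W$ that violate calmness for some $i>r$. Take the smallest such $r$ and its interval $[r,i)$, and repeat with the smallest such phase that is at least $i$. We obtain disjoint intervals that cover all these phases, and each of them satisfies $f(r)-f(i)>\kappa(i-r)$. Their total length is therefore at most $\Psi/\kappa$. Violations with $i<r$ are handled symmetrically. So at most $2\Psi/\kappa$ phases are not calm.

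From $T\ge T_0$ and $c_0\ge256$ we get $T\ge\sqrt{2+t/\sqrt n}$, and so $\Lambda\ge\frac1{32}\log(2+t/\sqrt n)$. Hence $\Psi\le6T/c_0$, and $2\Psi/\kappa<T/8$ once $c_0>96/\kappa$.

\subsection{Proof of Lemma~\ref{lem:deficit}}

Both summands of $f$ are monotone in $|S_i|$, so each of them differs from its value at $r$ by at most $\kappa|i-r|$. We claim that for all $i\le J$,
\begin{equation}\label{eq:growth}
|S_i\triangle S_r|\le\kappa h|i-r|\qquad\text{and}\qquad|S_i\triangle S_r|\le3\kappa\sigma_r(i-r)^2.
\end{equation}
The first bound holds because the sets are nested. If $|S_r|\le\Lambda$, then $h\le|H|\le|S_r|\le\sigma_r$, and the second bound follows from the first. If $|S_r|>\Lambda$, then $\Lambda\le\sqrt{\Lambda|S_r|}\le\sigma_r$, and the second summand of $f$ gives
\[
|S_i\triangle S_r|\le2\kappa\sqrt{\Lambda|S_r|}\,|i-r|+\kappa^2\Lambda(i-r)^2\le3\kappa\sigma_r(i-r)^2.
\]

Fix $i\le J$ and write $m=|i-r|+1$. By~\eqref{eq:growth}, $|S_{i-4m}\setminus S_i|\le6\kappa hm<hm$. So one of the $m$ indices $j=i,i-4,\dots,i-4(m-1)$ has $|S_{j-4}\setminus S_j|<h$. Lemma~\ref{lem:catch} gives $C_i\subseteq C_j\subseteq S_{j-4}\subseteq S_{i-4m}$. The second bound of~\eqref{eq:growth} now yields
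\begin{equation}\label{eq:doubt}
|C_i\setminus S_i|\le3\kappa\sigma_r(25m^2+m^2)=78\kappa\sigma_rm^2.
\end{equation}
We bound the term of index $i$ in $\Delta_r$ in four cases.

\emph{Case $1\le i<r$.} By~\eqref{eq:growth}, $|S_{i-4}\setminus S_r|\le5\kappa h(r-i)$. Apply Lemma~\ref{lem:contract} to $w_r$ and $\one_{C_r}$. It shows that $w_i$ and $\hat w^r_i$ differ only on $C_i\setminus S_i$, and by at most $(25\kappa)^{r-i}\le(2L)^{-(r-i)}$ in each coordinate. By~\eqref{eq:doubt}, the term is at most $78\kappa\sigma_rm^2\,2^{-(r-i)}$.

\emph{Case $i=0$.} The same contraction bound and $\|a_0\|_1\le2n^2$ show that the term is at most $2n^2\,2^{-r}\le2^{-8}$, since $r>\ell$.

\emph{Case $r\le i\le J$.} By~\eqref{eq:box} and~\eqref{eq:doubt}, $\ip{\one_{C_i}-w_i}{a_i}\le78\kappa\sigma_rm^2$. Also
\[
|C_r\setminus C_i|\le|C_r\setminus S_r|+|S_r\setminus S_i|\le81\kappa\sigma_rm^2.
\]
The term is therefore at most $119\kappa\sigma_rm^2\,2^{-(i-r)}$.

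\emph{Case $i>J$.} These terms sum to at most $\frac32n\sum_{i>J}L^{r-i}\le nL^{r-J}\le2^{-8}$, since $J-r\ge\ell$.

Finally, $\sum_{j\ge0}(j+1)^22^{-j}=12$ and $\sigma_r\ge1$, so
\[
\Delta_r\le2\cdot12\cdot119\,\kappa\sigma_r+2^{-7}\le\sigma_r/32.
\]

\section{Conclusions and Open Problems}

For $t\ge n^{1/2+\Omega(1)}$ we determined, up to a constant factor, the expected round complexity of Las Vegas consensus against adaptive omissions. Compared with crashes, omissions cost an additive $n/(n-t)$ rounds. With a small error probability, time and communication can be nearly optimal together for every constant fraction of faulty processes below one.

We do not know whether the optimal time can be combined with $n^2\polylog n$ bits when only $n^{1-\Omega(1)}$ processes are correct. It is also open whether the bound of Theorem~\ref{thm:tight}(i) can be reached with messages of $O(\log n)$ bits, and whether Theorem~\ref{thm:tight}(ii) holds without the assumption on the minimum degree.

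\begin{thebibliography}{99}

\bibitem{ACD19} I.~Abraham, T.-H.~H. Chan, D.~Dolev, K.~Nayak, R.~Pass, L.~Ren, and E.~Shi. Communication complexity of Byzantine agreement, revisited. In \emph{PODC}, 2019.

\bibitem{AR94} N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures \& Algorithms}, 5(2), 1994.

\bibitem{BB98} Z.~Bar-Joseph and M.~Ben-Or. A tight lower bound for randomized synchronous consensus. In \emph{PODC}, 1998.

\bibitem{BN92} R.~Bazzi and G.~Neiger. Simulating crash failures with many faulty processors. In \emph{WDAG}, 1992.

\bibitem{CFP23} A.~Casta\~neda, P.~Fraigniaud, A.~Paz, S.~Rajsbaum, M.~Roy, and C.~Travers. Synchronous $t$-resilient consensus in arbitrary graphs. \emph{Information and Computation}, 2023.

\bibitem{DFGP03} C.~Delporte-Gallet, H.~Fauconnier, R.~Guerraoui, and B.~Pochon. Distributed programming for dummies: A shifting transformation technique. In \emph{SRDS}, 2003.

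\bibitem{DS83} D.~Dolev and H.~R. Strong. Authenticated algorithms for Byzantine agreement. \emph{SIAM Journal on Computing}, 12(4), 1983.

\bibitem{Efr26} Y.~Efron. Settling the round complexity of Byzantine agreement against a full-information, adaptive adversary. arXiv:2607.14413, 2026.

\bibitem{Fek90} A.~D. Fekete. Asymptotically optimal algorithms for approximate agreement. \emph{Distributed Computing}, 4(1), 1990.

\bibitem{FKT22} L.~Freitas, P.~Kuznetsov, and A.~Tonkikh. Distributed randomness from approximate agreement. In \emph{DISC}, 2022. arXiv:2205.11878.

\bibitem{GKKO07} J.~A. Garay, J.~Katz, C.-Y. Koo, and R.~Ostrovsky. Round complexity of authenticated broadcast with a dishonest majority. In \emph{FOCS}, 2007.

\bibitem{HKO24} M.~T. Hajiaghayi, D.~R. Kowalski, and J.~Olkowski. Nearly-optimal consensus tolerating adaptive omissions: Why is a lot of randomness needed? In \emph{PODC}, 2024. arXiv:2405.04762.

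\bibitem{KO25} D.~R. Kowalski and J.~Olkowski. Deterministic fault-tolerant local load balancing and its applications against adaptive adversaries. arXiv:2508.01373, 2025.

\bibitem{NT90} G.~Neiger and S.~Toueg. Automatically increasing the fault-tolerance of distributed algorithms. \emph{Journal of Algorithms}, 11(3), 1990.

\bibitem{Rab83} M.~O. Rabin. Randomized Byzantine generals. In \emph{FOCS}, 1983.

\bibitem{WXSD20} J.~Wan, H.~Xiao, E.~Shi, and S.~Devadas. Expected constant round Byzantine broadcast under dishonest majority. In \emph{TCC}, 2020.

\end{thebibliography}

\end{document}
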